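\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{Inverse source problem for the stochastic singular Grushin equation with data on a piece of the degeneracy line: the role of partial analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the simultaneous determination of two adapted sources $h(x,t)R_1$ and $H(x,t)R_2$ in the drift and the diffusion of the stochastic Grushin equation. The degeneracy is $x^{2\gamma}$ with $\gamma>0$, the potential is $\sigma/x^2$ with $0\le\sigma<\frac14$, and the initial and Dirichlet data are zero. Suppose that the known profiles $R_1,R_2$ and the lower-order coefficients are uniformly analytic in $y$, that the multiplicative noise coefficient is smooth in $x$, and that the profiles stay away from zero on the side $y=0$. We prove that the flux of one sample path on an arbitrarily short segment of the degeneracy line almost surely distinguishes any two given pairs of sources. No final-time observation is used. Uniqueness can fail under any derivative bounds in $y$ that exceed the analytic ones superexponentially. Without lower-order terms and for the Brownian filtration, uniqueness from the data of almost all paths holds for generic $C^3$ profiles and fails for a dense set of them. The main step is a holomorphic extension of the solution through the unobserved side $y=0$, obtained from a Carleman estimate that is local on the degeneracy line.
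\end{abstract}

\section{Introduction}

Fix a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\mathbb P)$ that satisfies the usual conditions and carries a scalar Brownian motion $B$. For a bounded connected open set $D\subset\R^n$, put $I=D\times(0,1)$, $Q_T=I\times(0,T)$, $\Sigma_T=\partial I\times(0,T)$ and
\[
A=-\Delta_x-a(x)\partial_y^2-V(x).
\]
Our main case is the singular Grushin operator, and the same proof covers the Laplacian in a cylinder:
\begin{itemize}
\item[(G)] $n=1$, $D=(0,1)$, $a=x^{2\gamma}$, $V=\sigma/x^2$, where $\gamma>0$ and $0\le\sigma<\frac14$;
\item[(H)] $n\ge1$, $a=1$, $V=0$.
\end{itemize}
We consider the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
{\rm d}u+Au\dd t=\big[\alpha u+h(x,t)R_1\big]\dd t+\big[\beta u+H(x,t)R_2\big]\dd B(t)&\mbox{in }Q_T,\\
u=0&\mbox{on }\Sigma_T,\\
u(0)=0&\mbox{in }I,
\end{array}\right.
\end{equation}
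where $\alpha,\beta,R_1,R_2$ are known real, bounded, progressively measurable functions of $(x,y,t)$. In case (G), let $\Gamma=\{0\}\times(0,1)$ be the degeneracy line and $\nu=\sqrt{1/4-\sigma}$. The flux on $\Gamma$ is the distribution
\[
\N u=\lim_{x\to0^+}x^{-1/2-\nu}u(x,\cdot,\cdot).
\]
It equals $u_x|_{x=0}$ when $\sigma=0$. For every $\sigma\in[0,\frac14)$, the conditions $\N u=0$ and $u_x|_{x=0}=0$ are equivalent; see Section 2.

\vspace{2mm}
{\noindent\bf Inverse source problem.} Determine the two adapted processes $h(x,t)$ and $H(x,t)$ from $\N u$ on $\Gamma_0\times(0,T)$ alone, where $\Gamma_0$ is a nonempty open part of $\Gamma$.
\vspace{2mm}

Yan, Wu, Lu and Wang \cite{YWLW} treated case (G) with $\alpha=\beta=0$ and nonvanishing profiles in $C^3(\overline Q_T)$, subject to a structural condition on $R_2/R_1$. They proved uniqueness for $h(x,t)$ and $H(t)$ from three observations taken together: $u_x$ on $\Gamma$, $u_y$ on $\Sigma_T$, and $u(T)$. As their Remark 3.1 explains, their Carleman estimate does not allow $H$ to depend on a space variable. For time-independent sources in the deterministic Grushin equation see \cite{BCY}, and for recent observability results with the singular potential see \cite{Van}.

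Sources and coefficients independent of one space variable have been studied extensively for uniformly parabolic equations; see \cite{GK,IKY,KY} and their references. The stochastic problem was introduced by L\"u \cite{Lu}. In the monograph \cite[Problems 2.7 and 2.8]{LW} it is posed with the flux on the whole boundary, to which $u(T)$ is added when a diffusion source is also unknown. Li, L\"u, Qian and Wang \cite{LLQW} recently determined drift and diffusion sources from a partial flux without terminal data, for a deterministic drift source of separated form. Point sources are treated in \cite{WL}.

To our knowledge, the earlier results for an unknown $h(x,t)$ and a general profile $R_1(x,y,t)$ require either Cauchy data on a base such as $\{y=0\}$ or the solution on an interior cross-section. Thus a sensor is placed above every point $x$ at which $h$ is sought. This is natural for the method of Bukhgeim and Klibanov \cite{BK} with $y$ in the role of time, since its weight must be largest where the equation expresses $h$ in terms of $u$. In our problem only the Dirichlet condition is known on the bases, and all sensors are at $x=0$.

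We write $L^2_{\mathcal F}(0,T;X)$ for the progressively measurable $X$-valued processes that are square integrable on $\Omega\times(0,T)$. We use the following assumptions, with a constant $L\ge1$.
\begin{itemize}
\item[(A1)] The bounds $|\partial_y^jc|\le L^{j+1}j!$, $j\ge0$, hold on $\Omega\times Q_T$ for $c=\alpha,R_1,R_2$. The coefficient $\beta$ extends to all $x\in\R^n$ so that these bounds hold for $c=\partial_x^i\beta$, $|i|\le n+2$.
\item[(A2)] $|R_1(x,0,t)|\ge1/L$ and $R_2(x,0,t)\ne0$ almost everywhere.
\end{itemize}
No regularity in $x$ or $t$ is required of $\alpha,R_1,R_2,h,H$. Our main result is the following.

\begin{thm}\label{T1}
Assume {\rm(G)} or {\rm(H)}, together with {\rm(A1)} and {\rm(A2)}. Let $h,H\in L^2_{\mathcal F}(0,T;L^2(D))$ and let $u$ solve \eqref{sys}. Then the following holds for almost every sample path. Let $J\subset(0,T)$ be an open interval, and suppose that either
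\begin{itemize}
\item[\rm(a)] we are in case {\rm(G)} and $\N u=0$ on $\Gamma_0\times J$ for some nonempty open $\Gamma_0\subset\Gamma$, or
\item[\rm(b)] $u=0$ on $\omega\times J$ for some nonempty open $\omega\subset I$.
\end{itemize}
Then $h=H=0$ a.e.\ on $D\times J$, and $u=0$ on $I\times J$.
\end{thm}

{\noindent\bf Remark 1.1.} By linearity, two pairs of sources agree almost surely on the event that their observations agree. This event need not have probability one. The exceptional null set may depend on the two pairs. We do not prove a stability estimate.

\vspace{2mm}
{\noindent\bf Remark 1.2.} The condition on $R_1$ in (A2) cannot be omitted. Take $\alpha=\beta=H=0$ and $R_1=\sin\pi y$. For every $\eta\in C_c^\infty(D\times(0,T))$, the function $\eta(x,t)\sin\pi y$ solves \eqref{sys} with a suitable $h$.
\vspace{2mm}

The next theorem shows that the analytic bounds in (A1) are also needed.

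\begin{thm}\label{T2}
Assume {\rm(G)} and $\alpha=\beta=0$. Let $R^0\in C^\infty(\overline Q_T)$, and let $E$ be a nonempty open interval with $\overline E\subset(0,1)$. There are deterministic functions $h=h(x)\not\equiv0$ and $R_1$ such that the solution of \eqref{sys} with $H=0$ vanishes for all $x\notin E$. They can be chosen with either of the following properties.
\begin{itemize}
\item[\rm(a)] $h$ is bounded and $|\partial_y^j(R_1-R^0)|\le L_j\,j!$ for all $j\ge0$, where $(L_j)$ is any prescribed positive sequence with $L_j^{1/j}\to\infty$.
\item[\rm(b)] $h\in C^1[0,1]$, and $R_1-R^0$ belongs to any prescribed neighbourhood of $0$ in $C^\infty(\overline Q_T)$ and is of every Gevrey order greater than one in $y$, uniformly in $(x,t)$.
\end{itemize}
\end{thm}

With $R^0=1$, part (a) shows that even quasi-analyticity in $y$ is insufficient. For the regularity class used in \cite{YWLW}, the two theorems have the following consequence.

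\begin{thm}\label{T3}
Assume {\rm(G)} and $\alpha=\beta=0$, and let the filtration be the augmented filtration of $B$. Fix a nonempty open $\Gamma_0\subset\Gamma$. Let $\mathcal R$ be the open set of pairs $(R_1,R_2)\in C^3(\overline Q_T)^2$ such that $R_1R_2$ has no zero on $\{y=0\}$. The pairs for which
\[
\N u=0\ \mbox{ on }\Gamma_0\times(0,T),\ \mathbb P\mbox{-a.s.}\quad\Longrightarrow\quad h=H=0
\]
for all $h,H\in L^2_{\mathcal F}(0,T;L^2(D))$ form a dense $G_\delta$ subset of $\mathcal R$. Its complement is also dense in $\mathcal R$.
\end{thm}

For comparison, analyticity is not needed when the whole side $y=0$ is observed. The condition $u_y|_{y=0}=0$ below means that the weak formulation of \eqref{sys} remains valid for test functions in $C_c^\infty(D\times[0,1))$.

\begin{thm}\label{T4}
Assume {\rm(G)}, {\rm(A2)} and $\alpha=\beta=0$, and let $R_i$ and $\partial_yR_i$ be bounded. If $h,H\in L^2_{\mathcal F}(0,T;L^2(D))$ and $u_y=0$ on $D\times\{0\}\times(0,T)$, $\mathbb P$-a.s., then $h=H=0$.
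\end{thm}

Under (A2), therefore, the uniqueness theorem of \cite{YWLW} extends to $H(x,t)$, and it needs neither $u(T)$, nor the flux on $\Gamma$, nor the condition on $R_2/R_1$.

The proof of Theorem \ref{T1} rests on a regularity property of invisible sources. A solution is analytic in $y$ for $0<y<1$, but it is generally singular at $y=0$. We show that near the edge of the region where it vanishes, its radius of analyticity increases enough to pass through $y=0$. For this we apply one Carleman estimate to the first $m$ Taylor coefficients together, with large parameter proportional to $m$. The extended equation can then be restricted to $y=0$. Its martingale part gives $H=0$, and the Bukhgeim--Klibanov argument gives $h=0$, because $y=0$ has become an interior cross-section. The use of partial analyticity is related in spirit to \cite{RZ,Ta}, whose results we do not use.

Section 2 treats well-posedness, the flux and analyticity in $y$. Section 3 contains the Carleman estimate. Theorem \ref{T1} is proved in Section 4, Theorems \ref{T2} and \ref{T3} in Section 5, and Theorem \ref{T4} in Section 6.

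\section{Well-posedness and partial analyticity}

Put $P=\partial_t+A$ and $\nabla_a=(\nabla_x,\sqrt a\,\partial_y)$. Let $\cV$ be the completion of $C_c^\infty(I)$ for the norm $\|\nabla_aw\|_{L^2}$. By Hardy's inequality, $A:\cV\to\cV'$ is bounded and
\begin{equation}\label{coer}
\langle Aw,w\rangle\ge(1-4\sigma)\|\nabla_aw\|^2_{L^2},
\end{equation}
where $\sigma=0$ in case (H). Replace $hR_1$ and $HR_2$ in \eqref{sys} by $f\in L^2_{\mathcal F}(0,T;\cV')$ and $F\in L^2_{\mathcal F}(0,T;L^2(I))$. The variational theory \cite{KR} gives a unique solution
\[
\mathcal S(f,F)\in\mathcal G_T:=L^2(\Omega;C([0,T];L^2(I)))\cap L^2_{\mathcal F}(0,T;\cV),
\]
and $\mathcal S$ is a bounded linear map. Norms without subscripts are $L^2$ norms.

\subsection{The flux on the degeneracy line}

In this subsection we assume (G) and $0<d\le1$.

\begin{lem}\label{ode}
Let $w\in H^1(0,d)$ take values in a Hilbert space, with $w(0)=0$ and $f=-w''-Vw\in L^2(0,d)$. Then $w=x^{1/2+\nu}c+\tilde w$ for a constant vector $c$, and
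\begin{align}
|\tilde w(x)|+x|\tilde w'(x)|&\le Cx^{3/2}\|f\|_{L^2(0,x)},\label{ode1}\\
\sup_{0<x<d}x^{-1/2-\nu}|w(x)|&\le C\big(\ell^{-\nu}\|w'\|+\ell^{1-\nu}\|f\|_{L^2(0,\ell)}\big),\qquad0<\ell\le d.\label{ode2}
\end{align}
\end{lem}

\begin{proof}
The function
\[
\tilde w(x)=-\frac1{2\nu}\int_0^x\big(x^{1/2+\nu}\xi^{1/2-\nu}-x^{1/2-\nu}\xi^{1/2+\nu}\big)f(\xi)\dd\xi
\]
solves the same equation as $w$ and satisfies \eqref{ode1}. Hence $w-\tilde w$ is a combination of $x^{1/2\pm\nu}$. The bound $|w(x)|\le x^{1/2}\|w'\|$ excludes $x^{1/2-\nu}$, and it gives \eqref{ode2} for $x\ge\ell$. For $x<\ell$, estimate $c$ by evaluating at $\ell$, and use \eqref{ode1}.
\end{proof}

Let $u=\mathcal S(f,F)$ with $f,F\in L^2_{\mathcal F}(0,T;L^2(I))$. Almost surely, for every $\vartheta\in C_c^\infty((0,1)\times(0,T))$, the equation shows that Lemma \ref{ode} applies to $w(x)=\iint u\vartheta\dd y\dd t$. This defines $\langle\N u,\vartheta\rangle=c$. By \eqref{ode1}, $c=0$ exactly when $w'(0^+)=0$. By \eqref{ode2} and It\^o's isometry,
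\begin{equation}\label{fluxcont}
(f,F)\longmapsto\langle\N u,\vartheta\rangle\in L^2(\Omega)\quad\mbox{is a bounded linear map.}
\end{equation}
We also need a bound on the order of this distribution in time.

\begin{lem}\label{flux}
Let $Y$ be an interval and $w\in H^1(0,d;L^2(Y\times\R))$, with $w|_{x=0}=0$. Suppose that $f=w_t-w_{xx}-Vw$ belongs to $H^{-2/3}(\R;L^2((0,d)\times Y))$. Then $x^{-1/2-\nu}w(x)$ converges in $H^{-1/3}(\R;L^2(Y))$ as $x\to0$, and
\[
\|\N w\|_{H^{-1/3}(\R;L^2)}\le C_d\big(\|w_x\|+\|f\|_{H^{-2/3}(\R;L^2)}\big).
\]
\end{lem}

\begin{proof}
Take the Fourier transform in $t$, and apply Lemma \ref{ode} with right-hand side $\hat f-i\tau\hat w$ and $\ell=d\langle\tau\rangle^{-2/3}$. Since $\|\tau\hat w\|_{L^2(0,\ell)}\le|\tau|\ell\|\hat w_x\|\le\ell^{-1}\|\hat w_x\|$, we obtain
\[
\sup_xx^{-1/2-\nu}\|\hat w(x,\cdot,\tau)\|\le C_d\langle\tau\rangle^{2\nu/3}\big(\|\hat w_x(\tau)\|+\langle\tau\rangle^{-2/3}\|\hat f(\tau)\|\big).
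\]
As $2\nu/3\le1/3$, dominated convergence proves both assertions.
\end{proof}

\subsection{Analyticity in $y$}

Assume (A1) for the rest of this section, and put $\rho=1/(8L)$. The functions in (A1) extend to bounded holomorphic functions of $y\in\mathcal O_4$, where
\[
\mathcal O_k=\{y\in\mathbb C:{\rm dist}(y,[0,1])<k\rho\}.
\]
Let $z$ be the solution of \eqref{sys} on the longer cylinder $D\times(-\rho,1)$, with these extensions and the same $h,H$. For a product set $\mathcal C=O\times Y\times J$ define
\[
\|w\|_{X(\mathcal C)}=\|w\|_{L^2(\mathcal C)}+\|\nabla_aw\|_{L^2(\mathcal C)},\qquad
[w]_{r,\mathcal C}=\sum_{j\ge0}\frac{r^j}{j!}\|\partial_y^jw\|_{X(\mathcal C)}.
\]
If $[w]_{r,\mathcal C}<\infty$, the Sobolev inequality in $y$ shows that $y\mapsto w(\cdot,y,\cdot)$ is analytic with values in $L^2(J;H^1(O))$. Its Taylor series at each point of $Y$ has radius of convergence at least $r$.

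\begin{lem}\label{anal}
For every compact interval $Y\subset(0,1)$ there is $r>0$ such that $[u]_{r,D\times Y\times(0,T)}<\infty$ almost surely. The same holds for $z$ and compact intervals $Y\subset(-\rho,1)$.
\end{lem}

\begin{proof}
We use the parameter trick of \cite{An,EPS}. Take $\chi\in C_c^\infty(0,1)$ equal to $1$ near $Y$. For small real $\zeta$, let a subscript $\zeta$ denote composition with the diffeomorphism $y\mapsto y+\zeta\chi(y)$. Then
\[
u_\zeta=\mathcal S\big(hR_{1,\zeta}+(A-A^\zeta)u_\zeta+(\alpha_\zeta-\alpha)u_\zeta,\ HR_{2,\zeta}+(\beta_\zeta-\beta)u_\zeta\big),
\]
where $A^\zeta=-\Delta_x-a\big((1+\zeta\chi')^{-1}\partial_y\big)^2-V$. Since $0\le a\le1$, the operator $A^\zeta:\cV\to\cV'$ is bounded and depends holomorphically on small complex $\zeta$. By (A1), the composed coefficients and profiles are holomorphic in the supremum norm. The terms containing $u_\zeta$ on the right define an operator on $\mathcal G_T$ of norm $O(|\zeta|)$.

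A Neumann series therefore extends $\zeta\mapsto u_\zeta$ holomorphically to a disc about $0$, with values in the complexification of $\mathcal G_T$. On $D\times Y$ its Taylor coefficients are $\partial_y^ju/j!$. Cauchy's inequalities give $\E[u]_{r,D\times Y\times(0,T)}<\infty$ for small $r$. The proof for $z$ is identical.
\end{proof}

\subsection{Reduction to a fixed sample path}

We remove the multiplicative noise by the usual exponential rescaling; see \cite{BR}. Set
\[
\Theta(t)=\int_0^t\beta\dd B-\frac12\int_0^t\beta^2\dd\tau,\qquad U=e^{-\Theta}u,\qquad Z=e^{-\Theta}z,
\]
\[
g=e^{-\Theta}(hR_1-\beta HR_2),\qquad M(t)=\int_0^te^{-\Theta}HR_2\dd B.
\]
We take the integrals defining $\Theta$ in the Hilbert space of square integrable holomorphic maps from $\mathcal O_4$ to $H^{n+2}$ of a ball containing $\overline D$. The integrands are bounded, so $\Theta$ has $C^{2/5}$ paths in this space. Consequently $\Theta$ and each of its $y$-derivatives are $C^{2/5}$ in time with values in $C^2(\overline D)$, uniformly for $y\in\mathcal O_3$.

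Similarly, $M$ is a continuous local martingale in the space of square integrable holomorphic maps from $\mathcal O_3$ to $L^2(D)$. Its paths belong to $H^{1/3}(0,T)$ with values in that space. This follows, after stopping, by inserting It\^o's isometry in the Gagliardo seminorm.

It\^o's product formula for $\langle u,e^{-\Theta}\vartheta\rangle$, $\vartheta\in C_c^\infty(I)$, and its analogue for $z$ show that almost surely
\begin{equation}\label{path}
(P+\cL)U=g+\partial_tM,\qquad(P+\cL)Z=g+\partial_tM
\end{equation}
as distributions on the respective cylinders. Here
\[
\cL=b\cdot\nabla_a+c,\qquad b=-2\nabla_a\Theta,\qquad c=-\alpha-\Delta_x\Theta-a\Theta_{yy}-\nabla_a\Theta\cdot\nabla_a\Theta.
\]
On almost every path, $b$ and $c$ are bounded and holomorphic for $y\in\mathcal O_3$. By Leibniz's rule, Lemma \ref{anal} also holds for $U$ and $Z$.

In case (G), let $\theta\in C_c^\infty(0,T)$. Lemma \ref{flux} applies to $\theta\partial_y^jU$, with
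\begin{equation}\label{fj}
f=\theta'\partial_y^jU+\theta\,\partial_y^j\big(aU_{yy}-\cL U+g+\partial_tM\big),
\end{equation}
and likewise to $\theta\partial_y^jZ$. Hence $\theta\N U$ is analytic in $y\in(0,1)$ with values in $H^{-1/3}(\R)$. Multiplication by a $C^{2/5}$ function of time is bounded on $H^{1/3}$, and thus on $H^{-1/3}$. Moreover $\Theta-\Theta|_{x=0}=O(x)$ and $\|U(x)\|=O(x^{1/2})$. It follows that $\N u=e^{\Theta}|_{x=0}\,\N U$, and that the two fluxes vanish on the same open sets.

\begin{lem}\label{mart}
Assume also {\rm(A2)}. Almost surely, the following holds for every open $G\subset D\times(0,T)$. If $\partial_tM(\cdot,0,\cdot)\in L^2_{\rm loc}(G)$, then $H=0$ a.e.\ on $G$, and $\partial_tM(\cdot,y,\cdot)=0$ on $G$ for every $y\in\mathcal O_3$.
\end{lem}

\begin{proof}
It suffices to consider the countably many rational boxes $O\times J'$, and for each of them a countable dense set of real $\vartheta\in L^2(O)$. The quadratic variation of $\int_OM(x,0,t)\vartheta\dd x$ over $J'$ is
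\[
\int_{J'}\Big|\int_O\big(e^{-\Theta}R_2\big)(x,0,t)H(x,t)\vartheta(x)\dd x\Big|^2\dd t.
\]
Almost surely it is the limit of sums of squared increments along a fixed sequence of partitions with mesh tending to zero. It therefore vanishes on the paths that are absolutely continuous on $\overline{J'}$. If this happens for all the chosen $\vartheta$, then (A2) gives $H=0$ on $O\times J'$. A continuous local martingale is almost surely constant on every interval where its quadratic variation is constant \cite[Chapter IV, Proposition 1.13]{RY}. Applying this to the coordinates of $M|_{x\in O}$ in an orthonormal basis proves the last assertion.
\end{proof}

\section{Carleman estimate for the singular Grushin operator}

We work near a point $x_0$ and write $O_\delta=\{x\in D:|x-x_0|<\delta\}$. There are two situations.
\begin{itemize}
\item[(i)] {\it Interior point.} Here $D_0$ is an open ball with $\overline D_0\subset D$, and $x_0\in\partial D_0$. Let $x_*$ and $r_*$ be the centre and radius of the ball of half the radius that touches $\partial D_0$ at $x_0$ from inside. Put
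\[
\psi=\frac{r_*^2-|x-x_*|^2}{2r_*},\qquad p=\psi+\frac\lambda2\psi^2.
\]
\item[(ii)] {\it Degeneracy line.} We are in case (G), $x_0=0$ and $D_0=\emptyset$. Put
\[
p=-x+x^{1+\mu},\qquad0<\mu<\min\{1,2\gamma\}.
\]
\end{itemize}
In both situations, for small $d$,
\begin{equation}\label{sign}
p(x_0)=0,\qquad p<0\ \mbox{ on }\ \overline O_d\setminus(D_0\cup\{x_0\}).
\end{equation}
For $y_0\in\R$ and a smooth function $\varrho(t)\ge0$ with bounded derivative, define
\[
\varphi=p(x)-(y-y_0)^2,\qquad\Phi=\varphi-\varrho(t).
\]
Unlike the weights in \cite{YWLW}, $\varphi$ is not constant on $\Gamma$, so it localizes in $y$ there. The term $x^{1+\mu}$ controls the resulting errors, which are unbounded when $\gamma<\frac12$.

Call a function $w$ on $O_d\times\R^2$ {\it admissible} if it has the following properties. It vanishes outside a compact subset of $\{|x-x_0|<d\}\times(y_0-1,y_0+1)\times\R$. The functions $w,\nabla_aw,Pw$ and all their $y$-derivatives are square integrable. In situation (ii), $w|_{x=0}=0$.

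\begin{thm}\label{carl}
One can choose $\lambda$ and $d$, with \eqref{sign} valid, so that for every $\varrho$ there are $C,s_0$ for which
\begin{equation}\label{C}
s^{3/2}\|e^{s\Phi}w\|+s^{1/2}\|e^{s\Phi}\nabla_aw\|\le C\|e^{s\Phi}Pw\|+Cs^5\|\N w\|_{H^{-1/3}(\R;H^2_y)}
\end{equation}
for all $s\ge s_0$, all $y_0$ and all admissible $w$. In situation {\rm(i)} the last term is absent.
\end{thm}

Situation (i) is classical, and we include it because the same computation gives both cases. We may take $y_0=0$. Then $e^{s\varphi}Pe^{-s\varphi}=\partial_t+sK+S$, where
\[
K=2\nabla p\cdot\nabla_x+\Delta p-a(4y\partial_y+2),\qquad S=A-s^2\big(|\nabla p|^2+4ay^2\big).
\]

\begin{lem}\label{ident}
For real $W\in C_c^\infty(O_d\times(-1,1)\times\R)$,
\begin{align}
2\langle SW,KW\rangle=\int\Big[&4p''(\nabla_xW,\nabla_xW)-(\Delta^2p)W^2-(2\nabla p\cdot\nabla a+8a^2)W_y^2\nonumber\\
&-4(\nabla a\cdot\nabla_xW)(2yW_y+W)+2(\nabla p\cdot\nabla V)W^2\label{id}\\
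&+s^2\big(4p''(\nabla p,\nabla p)+8y^2\nabla p\cdot\nabla a-32a^2y^2\big)W^2\Big].\nonumber
\end{align}
\end{lem}

\begin{proof}
Write $K=K_1+K_2$ with $K_2=-a(4y\partial_y+2)$. Both operators are antisymmetric. Integration by parts gives
\begin{align*}
2\langle-\Delta_xW,K_1W\rangle&=\int\big[4p''(\nabla_xW,\nabla_xW)-(\Delta^2p)W^2\big],\\
2\langle-\Delta_xW,K_2W\rangle&=-4\int(\nabla a\cdot\nabla_xW)(2yW_y+W),\\
2\langle-aW_{yy},KW\rangle&=-\int(2\nabla p\cdot\nabla a+8a^2)W_y^2.
\end{align*}
For a function $F(x,y)$ we have $2\langle FW,KW\rangle=-2\int(\nabla p\cdot\nabla_xF-2ayF_y)W^2$. Take $F=-V-s^2(|\nabla p|^2+4ay^2)$ and add the four identities.
\end{proof}

\begin{lem}\label{smooth}
For suitable $\lambda$ and $d$, all large $s$ and all $w\in C_c^\infty(O_d\times(-1,1)\times\R)$,
\begin{equation}\label{C0}
s^3\|e^{s\varphi}w\|^2+s\|e^{s\varphi}\nabla_aw\|^2\le C\|e^{s\varphi}Pw\|^2.
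\end{equation}
\end{lem}

\begin{proof}
Put $W=e^{s\varphi}w$. Since $\langle SW,W_t\rangle=0$,
\begin{equation}\label{sq}
\|e^{s\varphi}Pw\|^2\ge\|SW\|^2+2s\langle SW,KW\rangle.
\end{equation}
It suffices to bound the right-hand side below by $c(s^3\|W\|^2+s\|\nabla_aW\|^2)$.

In situation (ii), $p''=\mu(1+\mu)x^{\mu-1}$. The weighted Hardy inequality $\int x^{\mu-3}W^2\le4(2-\mu)^{-2}\int x^{\mu-1}W_x^2$ gives
\[
\int p''''W^2\le\frac{4(1-\mu)}{2-\mu}\int p''W_x^2\le2\int p''W_x^2.
\]
For small $d$ we have $-1\le p'\le-\frac12$. Hence $p'V'\ge0$ and, after decreasing $d$, $-2p'a'-8a^2\ge a'/2$. Also,
\[
4a'|W_x|\,|2yW_y+W|\le\tfrac14a'W_y^2+Ca'(W_x^2+W^2).
\]
As $x\to0$ we have $1+a'=o(p'')$, because $\mu<\min\{1,2\gamma\}$, and $a=o(a')$. Thus, for small $d$ and $s\ge1$, the right-hand side of \eqref{id} is at least $c\int(W_x^2+aW_y^2+s^2W^2)$, as required.

In situation (i), $p''=(1+\lambda\psi)\psi''+\lambda\nabla\psi\otimes\nabla\psi$ and $|\nabla\psi(x_0)|=1$. For each $\lambda$ we can choose $d$ so that on $O_d$
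\[
|\nabla p|\le2,\qquad p''\ge-C,\qquad p''(\nabla p,\nabla p)\ge\lambda/2-C,
\]
with $C$ independent of $\lambda$. Near $x_0$, the functions $a$ and $V$ are smooth and $a$ is bounded below. Therefore
\begin{align*}
2\langle SW,KW\rangle&\ge(2\lambda-C)s^2\|W\|^2-C\|\nabla_aW\|^2-C_\lambda\|W\|^2,\\
\|\nabla_aW\|^2&\le\langle SW,W\rangle+Cs^2\|W\|^2\le s^{-2}\|SW\|^2+Cs^2\|W\|^2.
\end{align*}
Insert these inequalities in \eqref{sq}, fix $\lambda$ large, and then take $s$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{carl}]
First let $\varrho=0$. In situation (i), an admissible $w$ satisfies $(\partial_t-\Delta_x)w\in L^2$. Hence $w_t,\nabla_x^2w\in L^2$, and \eqref{C0} extends to $w$ by mollification.

In situation (ii), write $w=w^\sharp+w^\flat$, where $w^\sharp$ contains the time frequencies $|\tau|\ge s^3$. Put $W=e^{s\varphi}\hat w(\tau)$ and $F=e^{s\varphi}(i\tau+A)\hat w(\tau)$. The real and imaginary parts of $\langle F,W\rangle$, together with \eqref{coer}, give
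\begin{align*}
(1-4\sigma)\|\nabla_aW\|^2&\le Cs^2\|W\|^2+\|F\|\|W\|,\\
|\tau|\|W\|^2&\le Cs\|\nabla_aW\|\|W\|+\|F\|\|W\|.
\end{align*}
For $|\tau|\ge s^3$ and large $s$, these imply $s^3\|W\|+s^{3/2}\|\nabla_aW\|\le C\|F\|$. So \eqref{C0} holds for $w^\sharp$.

For the low frequencies, choose $\chi_0\in C_c^\infty([0,d))$ equal to $1$ near $0$, and set
\[
w^0=\chi_0(x)x^{1/2+\nu}\N w^\flat,\qquad\tilde w=w^\flat-w^0.
\]
Since $x^{1/2+\nu}$ belongs to $H^1(0,d)$ and is annihilated by $\partial_x^2+V$,
\begin{equation}\label{lift}
s^{3/2}\big(\|w^0\|+\|\nabla_aw^0\|\big)+\|Pw^0\|\le Cs^4\|\N w\|_{H^{-1/3}(\R;H^2_y)}.
\end{equation}
The function $\tilde w$ has zero flux, and $\tilde w_t,\tilde w_{yy},P\tilde w\in L^2$. By \eqref{ode1},
\[
\|\tilde w(x)\|_{L^2_{y,t}}+x\|\tilde w_x(x)\|_{L^2_{y,t}}=o(x^{3/2}).
\]
Cutting $\tilde w$ off between $x=\varepsilon$ and $x=2\varepsilon$ therefore changes $\tilde w$, $\nabla_a\tilde w$ and $P\tilde w$ by $o(1)$ in $L^2$. After a further cutoff for large $|t|$ and mollification, we see that \eqref{C0} holds for $\tilde w$. The frequency projections commute with $P$ and $e^{s\varphi}$, and $\varphi\le0$. Adding the estimates for $w^\sharp$, $\tilde w$ and $w^0$ proves \eqref{C} for $\varrho=0$, with $s^4$ in place of $s^5$.

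For general $\varrho$, apply this result to $e^{-s\varrho}w$. The additional term $Cs\|e^{s\Phi}w\|$ is absorbed on the left. Multiplication by $e^{-s\varrho}$ has norm $O(s)$ on $H^{-1/3}(\R)$, which gives the factor $s^5$.
\end{proof}

\section{Proof of Theorem 1.1}

Fix a sample path on which all conclusions of Section 2 hold, using intervals with rational endpoints in Lemma \ref{anal}. Constants may now depend on this path.

Put $Y_0=[-\rho/2,\rho/2]$, and choose $0<r\le\rho/2$ with $[Z]_{2r,D\times Y_0\times(0,T)}<\infty$. In case (G), Lemma \ref{flux} and the analogue of \eqref{fj} for $Z$ give
\begin{equation}\label{fluxZ}
\sum_{j\ge0}\frac{r^j}{j!}\|\theta\,\partial_y^j\N Z\|_{H^{-1/3}(\R;H^2(Y_0))}<\infty,\qquad\theta\in C_c^\infty(0,T).
\end{equation}
Here the passage from $2r$ to $r$ compensates for the loss of four $y$-derivatives.

Let $y_0=r/8$, $Y=[r/16,3r/16]$ and $v=U-Z$. By \eqref{path} and Lemma \ref{anal},
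\begin{equation}\label{hom}
(P+\cL)v=0\ \mbox{ in }Q_T,\qquad[v]_{r_1,D\times Y\times(0,T)}<\infty
\end{equation}
for some $0<r_1<r$. The radius $r_1$ may be too small to reach $y=0$.

In the next two lemmas we are in one of the situations of Section 3, and we assume
\begin{equation}\label{hyp}
U=0\ \mbox{ on }D_0\times(0,1)\times J\ \mbox{ in (i)},\qquad\N U=0\ \mbox{ on }\Gamma\times J\ \mbox{ in (ii)}.
\end{equation}

\begin{lem}\label{gain}
There is $\delta\in(0,d)$ such that $[v]_{r/2,\,O_\delta\times(y_0-\delta,y_0+\delta)\times J'}<\infty$ for every interval $J'\Subset J$.
\end{lem}

\begin{proof}
Choose a smooth cutoff $\chi_1(x,y)$, supported in $\{|x-x_0|<d\}\times{\rm int}\,Y$ and equal to $1$ near $(x_0,y_0)$. By \eqref{sign}, there is $\eta>0$ such that $\varphi\le-\eta$ on the part of ${\rm supp}\,\nabla\chi_1$ where $x\in D\setminus D_0$. Put
\[
\Lambda=\eta^{-1}\log(r/r_1),
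\]
and then choose $\kappa>0$ with $e^{2\kappa\Lambda}\le3/2$. Let $\chi_2$ be a smooth function of $p(x)$ that equals $1$ for $p\le\kappa/2$ and $0$ for $p\ge\kappa$. In situation (ii), $\chi_2=1$. Choose $\delta$ so that
\[
\chi_1\chi_2=1\quad\mbox{and}\quad\varphi\ge-\kappa\qquad\mbox{on }O_\delta\times(y_0-\delta,y_0+\delta).
\]
These choices do not involve $J'$. Now take $\theta\in C_c^\infty(J)$ equal to $1$ near $\overline{J'}$. Take $\varrho=0$ on $J'$ and $\varrho\ge\eta$ on ${\rm supp}\,\theta'$, and set $\chi=\chi_1\chi_2\theta$.

Let $v_j=r^j\partial_y^jv/j!$ and $w_j=\chi v_j$. Let $\cL_i$ be the operator with coefficients $(b_i,c_i)=r^i\partial_y^i(b,c)/i!$. Cauchy's inequalities give $\sum_i\|(b_i,c_i)\|_\infty<\infty$. Since $P$ commutes with $\partial_y$, \eqref{hom} yields
\[
Pw_j=-\sum_{i=0}^j\cL_iw_{j-i}+f_j,\qquad f_j=[P,\chi]v_j+\sum_{i=0}^j(b_i\cdot\nabla_a\chi)v_{j-i}.
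\]
In particular, each $w_j$ is admissible.

We split the support of $f_j$ into two parts. Where $x\in D_0$, we have $v=-Z$ and $\Phi\le\kappa$. Where $x\notin D_0$, we have $\Phi\le-\eta$, and we use the bound in \eqref{hom}. Thus
\[
\sum_{j\le m}\|e^{s\Phi}f_j\|\le Ce^{s\kappa}+Ce^{-s\eta}(r/r_1)^m,
\]
with $C$ independent of $m$ and $s$. In situation (ii), $\N v=-\N Z$ for $t\in J$. Hence $\sum_j\|\N w_j\|_{H^{-1/3}(\R;H^2_y)}<\infty$ by \eqref{fluxZ}.

Set $\mathcal E=\sum_{j\le m}\big(\|e^{s\Phi}w_j\|+\|e^{s\Phi}\nabla_aw_j\|\big)$. Summing \eqref{C} over $j\le m$ gives
\[
s^{1/2}\mathcal E\le C\mathcal E+Ce^{s\kappa}+Ce^{-s\eta}(r/r_1)^m+Cs^5,
\]
again with $C$ independent of $m$ and $s$. Take $s=\Lambda m$, so that $e^{-s\eta}(r/r_1)^m=1$. For large $m$ we obtain $\mathcal E\le Ce^{s\kappa}$. On $\mathcal C=O_\delta\times(y_0-\delta,y_0+\delta)\times J'$ we have $\chi=1$ and $\Phi\ge-\kappa$. Therefore
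\[
\|v_m\|_{X(\mathcal C)}\le Ce^{2\kappa\Lambda m}\le C(3/2)^m,
\]
and $[v]_{r/2,\mathcal C}=\sum_m2^{-m}\|v_m\|_{X(\mathcal C)}<\infty$.
\end{proof}

\begin{lem}\label{step}
There is $\delta'>0$ such that $U=0$ on $O_{\delta'}\times(0,1)\times J$.
\end{lem}

\begin{proof}
{\it Step 1. Extension through $y=0$.} By Lemma \ref{gain}, the Taylor series of $v$ at $y_0$ defines a holomorphic function $\bar v$ on the disc $|y-y_0|<r/2$, with values in $L^2(J';H^1(O_\delta))$ for every $J'\Subset J$. This disc contains $Y_1=[-r/4,r/4]$. Since $v$ is analytic on $(0,1)$, we have $\bar v=v$ for $0<y\le r/4$.

Put $\bar U=Z+\bar v$ for $y\in Y_1$. This function is analytic in $y$ and equals $U$ for $y>0$. By analytic continuation,
\begin{equation}\label{ext}
(P+\cL)\bar U=g+\partial_tM\quad\mbox{in }\mathcal D'(O_\delta\times J),\ \mbox{for each }y\in Y_1.
\end{equation}
In situation (i), analytic continuation also gives $\bar U=0$ for $x\in D_0\cap O_\delta$. In situation (ii) it gives $\bar U|_{x=0}=0$. Lemma \ref{flux} and \eqref{ext} then show that $\N\bar U$ is analytic on $Y_1$, so $\N\bar U=0$ there.

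{\it Step 2. The diffusion source.} Since $a$ is locally bounded below in $D$, the elements of $\cV$ have zero trace on $y=0$. Thus $\bar U(\cdot,0,\cdot)=0$, and \eqref{ext} at $y=0$ becomes
\begin{equation}\label{wall}
\partial_tM+g=-a\bar U_{yy}-2a\Theta_y\bar U_y\qquad\mbox{on }O_\delta\times\{0\}\times J.
\end{equation}
Every term other than $\partial_tM$ is locally square integrable. Lemma \ref{mart} gives $H=0$ and $\partial_tM=0$ for $(x,t)\in O_\delta\times J$. By \eqref{ext}, \eqref{wall} and (A2),
\begin{equation}\label{BK}
(P+\cL)\bar U=he^{-\Theta}R_1,\qquad|h(x,t)|\le C\big(|\bar U_y|+|\bar U_{yy}|\big)(x,0,t).
\end{equation}

{\it Step 3. The drift source.} We now use the weight centred at $y=0$, namely $\Phi=p(x)-y^2-\varrho(t)$. Let $\chi=\chi_3(x)\chi_4(y)\theta(t)$. Here $\chi_3$ is supported in $\{|x-x_0|<\delta\}$ and equals $1$ near $x_0$, $\chi_4$ is supported in ${\rm int}\,Y_1$ and equals $1$ near $0$, and $\theta$ is as in Lemma \ref{gain}. By \eqref{sign} and Step 1, there is $\eta'>0$, independent of $J'$, such that
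\[
p(x)-y^2\le-\eta'\quad\mbox{on }{\rm supp}\,\bar U\cap{\rm supp}\,\nabla(\chi_3\chi_4).
\]
Choose $\varrho=0$ on $J'$ and $\varrho\ge\eta'$ on ${\rm supp}\,\theta'$.

The functions $w_j=\chi\partial_y^j\bar U$, $0\le j\le3$, are admissible, and they have zero flux in situation (ii). Differentiate the equation in \eqref{BK}, apply \eqref{C}, and absorb the terms coming from $\cL$. With $\mathcal E=\sum_{j\le3}\|e^{s\Phi}w_j\|$, this gives
\[
s^{3/2}\mathcal E\le C\|e^{s\Phi}\chi h\|+Ce^{-s\eta'}.
\]
The function $h$ does not depend on $y$, and $\Phi$ is largest at $y=0$. The inequality in \eqref{BK} therefore yields
\[
\|e^{s\Phi}\chi h\|\le C\sum_{j=1}^2\big\|(e^{s\Phi}w_j)|_{y=0}\big\|_{L^2_{x,t}}\le C\sum_{j=1}^2\|\partial_y(e^{s\Phi}w_j)\|\le Cs\mathcal E+Ce^{-s\eta'}.
\]
Hence $\mathcal E\le Ce^{-s\eta'}$ for large $s$. Letting $s\to\infty$ shows that $\chi\bar U=0$ where $\Phi>-\eta'$. So $\bar U=0$ on $O_{\delta'}\times(-\delta',\delta')\times J'$, with $\delta'$ independent of $J'$. Since $J'$ is arbitrary and $U$ is analytic in $y\in(0,1)$, the lemma follows.
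\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $D_*$ be the largest open subset of $D$ such that $U=0$ on $D_*\times(0,1)\times J$. Under (b), it is nonempty because $U$ is analytic in $y$. Under (a), analyticity of the flux gives $\N U=0$ on $\Gamma\times J$. Lemma \ref{step} in situation (ii) then shows that $D_*$ is nonempty.

Suppose that $D_*\ne D$. Since $D$ is connected, there is a ball $D_0\subset D_*$ with $\overline D_0\subset D$ and a point $x_0\in\partial D_0\setminus D_*$. Lemma \ref{step} in situation (i) gives $x_0\in D_*$, a contradiction. Thus $U=0$, and hence $u=0$, on $I\times J$.

By \eqref{path}, $g+\partial_tM=0$ on $D\times J$ for $0<y<1$, and by continuity also for $y=0$. Lemma \ref{mart} gives $H=0$ and $\partial_tM=0$ on $D\times J$. It follows that $hR_1(x,0,t)=0$, and (A2) gives $h=0$.
\end{proof}

\section{Proofs of Theorems 1.2 and 1.3}

A rapidly oscillating source produces a very small field away from its support. We cut this field off on the support of a neighbouring source and absorb the error into the profile. Dividing a small cutoff error by a dominant neighbouring term is a device familiar from counterexamples to unique continuation \cite{Pl}.

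\begin{proof}[Proof of Theorem \ref{T2}]
{\it Step 1. A kernel bound.} Choose smooth functions $\tilde a\ge c>0$ and $\tilde V$ on $\R$, bounded with all their derivatives, that agree with $a$ and $V$ near $\overline E$. For $q\ge1$, let $G_q(t,x,\xi)$ be the heat kernel on $\R$ of $-\partial_x^2+V_q$, where $V_q=\pi^2q^2\tilde a-\tilde V$. Extend it by zero to $t\le0$. The maximum principle gives
\[
0\le G_q\le Ct^{-1/2}\exp\big(-cq^2t-|x-\xi|^2/(4t)\big),\qquad0<t\le T+1.
\]
For $0<\ell\le1$ and $|x-\xi|\ge\ell/2$, the right-hand side is at most $C\ell^{-1}e^{-cq\ell}$, with a new $c>0$. Off the diagonal, including across $t=0$, the kernel solves
\[
\big(2\partial_t-\partial_x^2-\partial_\xi^2+V_q(x)+V_q(\xi)\big)G_q=0.
\]
Apply interior estimates on parabolic cylinders of radius $\ell/(4q)$, and absorb the powers of $q\ell$ in half of the exponent. Every derivative of order at most $i$ then satisfies
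\begin{equation}\label{ker}
|\partial^iG_q|\le C_i\ell^{-4i-1}e^{-c_0q\ell},\qquad|x-\xi|\ge\ell,\quad t\le T,
\end{equation}
with $c_0>0$ independent of $i$.

{\it Step 2. The sources.} Divide $E$ into consecutive intervals $E_k$, $k\in\mathbb Z$, with midpoints $x_k$ and lengths comparable to $\ell_k=(1+|k|)^{-2}$. Put $h=\sum_kh_k$, where $h_k$ is supported in $\overline E_k$ and is defined as follows.
\begin{itemize}
\item For (a), divide $E_k$ into $2m_k$ equal parts, and let $h_k$ equal $1$ and $-1$ on them alternately. The integers $m_k$ are chosen below. Let $E_k'$ be the middle third of $E_k$.
\item For (b), put $m_k=m_0^{2^{|k|}}$ with $m_0$ large, and
\[
h_k=m_k^{-2}\,\vartheta\Big(\frac{x-x_k}{|E_k|}\Big)\cos\big(m_k(x-x_k)\big).
\]
Here $\vartheta\in C_c^\infty(-\frac12,\frac12)$ equals $1$ on $[-\frac16,\frac16]$. Let $E_k'=\{|x-x_k|<1/m_k\}$, which lies in the middle third of $E_k$. Then $h\in C^1$, and $h\ge\frac12m_k^{-2}$ on $E_k'$.
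\end{itemize}
Let $R^0_q(x,t)$ be the sine coefficients of $R^0$. Each of their $x$-derivatives is bounded uniformly in $q$. Define
\[
u_k=\sum_{q\ge1}\sin(q\pi y)\int_0^t\!\!\int G_q(t-\tau,x,\xi)h_k(\xi)R_q^0(\xi,\tau)\dd\xi\dd\tau.
\]
This is the solution on $\R\times(0,1)$ with coefficients $\tilde a,\tilde V$, source $h_kR^0$, and zero initial and Dirichlet data.

For $x\in E'_{k\pm1}$, the distance from $x$ to $E_k$ is at least $c\ell_k$. Integrate by parts $N$ times in $\xi$, and use \eqref{ker} and $\sum_qq^je^{-cq\ell_k}\le(C/\ell_k)^{j+1}j!$. We obtain
\begin{equation}\label{tail}
|\partial_{x,t}^i\partial_y^ju_k|\le C_{i,N}\,m_k^{-N}\ell_k^{-C_{i,N}}(C_0/\ell_k)^jj!\qquad\mbox{for }x\in E'_{k\pm1}.
\end{equation}
Here $N=1$ in (a), $N$ is arbitrary in (b), and $C_0$ is independent of $i,j,k,N$.

{\it Step 3. The profile.} Choose a smooth function $\chi_k(x)$ that rises from $0$ to $1$ inside $E'_{k-1}$, falls back to $0$ inside $E'_{k+1}$, and is locally constant elsewhere. In (b) we can arrange that $|\chi_k^{(i)}|\le C_im_k^{2i}$, because $m_{k\pm1}\le m_k^2$. Put
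\[
e_k=-2\chi_k'\partial_xu_k-\chi_k''u_k,\qquad R_1=R^0+\sum_k\frac{e_k}{h},
\]
where each quotient is zero outside $E'_{k-1}\cup E'_{k+1}$. At any point, at most two of the quotients are nonzero.

In (a), $|h|=1$ a.e.\ on $E$. Hence $|\partial_y^j(e_k/h)|\le C_km_k^{-1}(C_0/\ell_k)^jj!$, with $C_k$ independent of all the $m_i$. Since $\sup_j(C_0/\ell_k)^j/L_j<\infty$, we can choose $m_k$ so that this is at most $\frac12L_jj!$ for every $j$. This gives the bounds in (a).

In (b), the cutoff and the division by $h$ cost at most a factor $C_im_k^{2i+8}$ in a derivative of order $i$. Taking $N=2i+10$ in \eqref{tail} gives
\[
|\partial_{x,t}^i\partial_y^j(e_k/h)|\le C_im_k^{-1}(C_0/\ell_k)^jj!.
\]
So the series converges in $C^\infty(\overline Q_T)$, and its sum tends to zero there as $m_0\to\infty$. For every $\varepsilon>0$ we have $\ell_k^{-1}\le C_\varepsilon2^{\varepsilon|k|}$. Therefore
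\[
m_k^{-1}\ell_k^{-j}\le C_\varepsilon^j\sup_{X\ge1}2^{-X}X^{\varepsilon j}\le(C'_\varepsilon)^j(j!)^\varepsilon,
\]
which gives the Gevrey bounds.

In both cases, $\chi_ku_k$ solves the original Grushin problem with source $h_kR^0+e_k$. These sources sum to $hR_1$ in $L^2(Q_T)$. By continuity of $\mathcal S$, the solution with source $hR_1$ is $\sum_k\chi_ku_k$, which vanishes for $x\notin E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The Hilbert space $\mathcal H=L^2_{\mathcal F}(0,T;L^2(D))^2$ is separable. Fix an orthonormal basis $(\phi_j)$. Let $\mathcal R_{j,m}$ be the set of pairs in $\mathcal R$ for which some $(h,H)$ in the closed unit ball of $\mathcal H$ has zero observation and satisfies $|\langle(h,H),\phi_j\rangle|\ge1/m$. Uniqueness fails exactly on $\bigcup_{j,m}\mathcal R_{j,m}$.

Each $\mathcal R_{j,m}$ is closed in $\mathcal R$. Indeed, along a convergent sequence of profiles, the corresponding pairs $(h,H)$ have a weakly convergent subsequence. The products $(hR_1,HR_2)$ then converge weakly. By \eqref{fluxcont} the limit has zero observation, and the other two conditions also pass to the limit.

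Polynomial pairs are dense in $\mathcal R$ and satisfy (A1) and (A2). By Theorem \ref{T1}, they lie outside every $\mathcal R_{j,m}$. The uniqueness set is therefore a dense $G_\delta$. Its complement is dense by Theorem \ref{T2}(b).
\end{proof}

\section{Proof of Theorem 1.4}

We first determine $H$ with boundary-layer test functions. We then recover $h$ by a trace estimate, as is done for nondegenerate deterministic equations; compare \cite{KY}.

\vspace{2mm}
{\it Step 1. $H=0$.} Fix $\vartheta\in C_c^\infty(D)$, and $\chi\in C_c^\infty([0,1))$ equal to $1$ near $0$. Put
\[
\vartheta_k=\vartheta(x)\chi(y)e^{-ky/\sqrt{a(x)}},\qquad X_k=\langle u,\vartheta_k\rangle.
\]
Direct differentiation gives $\|\vartheta_k\|+\|(A+k^2)\vartheta_k\|\le Ck^{-1/2}$. Since $u$ and $u_y$ both vanish at $y=0$,
\[
{\rm d}X_k=(k^2X_k+f_k)\dd t+F_k\dd B,\qquad F_k=\langle HR_2,\vartheta_k\rangle,\qquad\E\int_0^Tf_k^2\dd t\le\frac Ck.
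\]
The bound $|u|\le y^{1/2}\|u_y\|_{L^2_y}$ gives $\E\int_0^TX_k^2\dd t\le Ck^{-3}$. Apply It\^o's formula to $(T-t)X_k^2$, and use $2k^2X_k^2+2X_kf_k\ge-f_k^2/(2k^2)$. We find
\[
\E\int_0^T(T-t)F_k^2\dd t\le\E\int_0^T\Big(X_k^2+\frac{Tf_k^2}{2k^2}\Big)\dd t\le Ck^{-3}.
\]
On the other hand, $kF_k$ converges in $L^2(\Omega\times(0,T))$ to $\int_D\vartheta\sqrt a\,HR_2(x,0,t)\dd x$. This limit must vanish for every $\vartheta$, so $H=0$ by (A2).

\vspace{2mm}
{\it Step 2. A second-order estimate.} We claim that
\begin{equation}\label{sep}
\|aw_{yy}\|\le C\|Aw\|\qquad\mbox{if }w\in\cV\mbox{ and }Aw\in L^2(I).
\end{equation}
It suffices to treat one sine coefficient $w$, with a constant independent of its index $q$. Put $a_q=\pi^2q^2x^{2\gamma}$, $A_q=-\partial_x^2-V+a_q$ and $\mu_q=(\pi q)^{2/(1+\gamma)}$. Then $a_q\ge\mu_q$ exactly when $x\ge\mu_q^{-1/2}$. Hardy's inequality gives $A_q\ge\nu^2x^{-2}+a_q\ge\nu^2\mu_q$, and so $\mu_q\|w\|\le C\|A_qw\|$.

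The Lipschitz function $m=\max\{a_q,\mu_q\}^{1/2}$ satisfies $(m')^2\le\gamma^2\mu_qa_q$. Hardy's inequality for $mw$ gives
\[
\langle A_qw,m^2w\rangle\ge\int\big(a_qm^2-(m')^2\big)w^2\ge\|a_qw\|^2-\gamma^2\mu_q\|w\|\|a_qw\|.
\]
Since $\|m^2w\|\le\|a_qw\|+\mu_q\|w\|$, we conclude that $\|a_qw\|\le C\|A_qw\|$. This proves \eqref{sep}.

Write $\|f\|_\lambda=\|e^{-\lambda t}f\|$ for $\lambda\ge1$. Let $w$ solve $Pw=f\in L^2(Q_T)$ with zero initial and Dirichlet data. The spectral theorem gives $\|Aw\|_\lambda+\lambda\|w\|_\lambda\le2\|f\|_\lambda$. Together with \eqref{coer} and \eqref{sep}, this yields
\begin{equation}\label{max}
\|aw_{yy}\|_\lambda+\lambda^{1/2}\|\sqrt a\,w_y\|_\lambda+\lambda\|w\|_\lambda\le C\|f\|_\lambda.
\end{equation}

\vspace{2mm}
{\it Step 3. $h=0$.} Fix a sample path. By Step 1,
\[
P(\chi u)=f:=\chi hR_1-a(2\chi'u_y+\chi''u).
\]
Estimate \eqref{max} for $u$ gives $\|f_y\|_\lambda\le C\|h\|_\lambda$. Because the flux at $y=0$ vanishes, we may test the equation of $u$ with $\vartheta(x)\chi(y)\cos(q\pi y)$. Hence the $q$-th cosine coefficient of $\chi u$ solves the problem for $\partial_t+A_q$ whose source is the $q$-th cosine coefficient of $f$. Multiplying by $-q\pi$, we see that $w=(\chi u)_y$ is the solution of $Pw=f_y$ with zero initial and Dirichlet data.

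In particular, $u$ has three square integrable $y$-derivatives near $y=0$, locally in $x$. We can therefore restrict its equation to $y=0$, which gives $hR_1(x,0,t)=-aw_y(x,0,t)$. By (A2), the trace inequality in $y$ and \eqref{max},
\[
\|h\|_\lambda^2\le C\|aw_y\|_\lambda\big(\|aw_y\|_\lambda+\|aw_{yy}\|_\lambda\big)\le C\lambda^{-1/2}\|h\|_\lambda^2.
\]
For large $\lambda$ this forces $h=0$. \hfill$\Box$

\end{document}
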